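# Interactive Clustering of Algebraic Classes: A Conditional Dichotomy for Finite Taylor Algebras and Semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which concept classes can be clustered efficiently in the split-and-merge model of Balcan and Blum, when the target clusters are the fibers of a multi-output circuit over a fixed finite algebra. Lelkes and Reyzin showed that linear functionals are easy and that Boolean formulas are cryptographically hard. We locate the boundary for finite Taylor algebras, which include all finite groups, rings, modules, quasigroups and lattices.

If the algebra is supernilpotent of degree $c$, then $\Theta(n^c)$ requests are necessary and sufficient for points with $n$ coordinates. A polynomial-time algorithm attains this bound even when merge requests are arbitrarily noisy. For every other such algebra, no polynomial-time algorithm clusters $m$ points with $(1-\varepsilon)m$ requests plus a polynomial in $n$, the circuit size and the number of clusters, although $m$ requests always suffice. This lower bound assumes that juntas on logarithmically many variables are hard to PAC learn, which follows from the subexponential hardness of learning with errors. With arbitrarily noisy merges, the boundary of efficient clustering is the same and needs no assumption. We prove a corresponding dichotomy for finite semigroups.

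**Keywords:** Interactive clustering · Query learning · Dichotomy · Supernilpotence · Cryptographic lower bounds

## 1 Introduction

In the interactive clustering model of Balcan and Blum [6], an algorithm shows a teacher a clustering of $m$ points. The teacher accepts it, names a cluster to be split, or names two clusters to be merged. An algorithm that starts from singletons and obeys the teacher needs fewer than $m$ requests. The basic question about the model is which concept classes allow a polynomial-time algorithm to do much better.

Lelkes and Reyzin [20] found examples on both sides. Linear functionals over a finite field can be clustered efficiently, by an algorithm that shows only pure clusters and tolerates arbitrarily noisy merges. Boolean formulas cannot, under a cryptographic assumption. Both classes consist of circuits over a fixed finite set of gates, that is, over a finite algebra. One may therefore ask what separates the two gate sets, and whether the special features of the linear algorithm are accidental.

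We answer both questions for finite Taylor algebras and finite semigroups. The Taylor condition, defined in Sect. 2, holds whenever the gates can express a group, quasigroup or semilattice operation, whatever other gates are present. Two points belong to the same target cluster when an unknown circuit, possibly with many outputs, takes the same value on them. Our main results are the following.

- If a finite Taylor algebra is supernilpotent of degree $c$, it can be clustered in polynomial time with $O(n^c)$ requests, where $n$ is the number of coordinates. The algorithm shows only pure clusters and tolerates arbitrarily noisy merges. Every algorithm needs $\Omega(n^c)$ requests. (Sections 4 and 5)
- For every other finite Taylor algebra, no polynomial-time algorithm saves a constant fraction of the trivial $m$ requests, up to an additive polynomial in the other parameters. This assumes that juntas on logarithmically many variables are hard to learn, as they are if learning with errors (LWE) is subexponentially hard. Under arbitrarily noisy merges, efficient clustering of these algebras is impossible unconditionally. (Sections 5–7)
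- Under the same assumption, a finite semigroup can be clustered efficiently if and only if every monoid contained in it is a nilpotent group. Under a stronger assumption about juntas, supernilpotence is necessary for every finite algebra. (Sections 6 and 7)

For example, a nontrivial abelian group takes $\Theta(n)$ requests, the quaternion group takes $\Theta(n^2)$, and the symmetric group $S_3$ is on the hard side. On the Boolean domain, only affine gates are on the easy side.

This boundary differs from the one for supervised learning. Circuits made only of AND gates are easy to learn from labeled examples [26], yet they fall on the hard side here. So we cannot prove hardness by placing a pseudorandom function inside the class, as in [20]. We instead construct a teacher that does not know the target clustering. It knows only which points belong together within small blocks, and that certain blocks share no cluster. It discloses even this information so slowly that the learner needs almost one request per point.

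## 2 The Model

The learner receives a sample $S$ of $m$ points. A subset of $S$ is *pure* if it lies inside one target cluster. In each round the learner shows a partition of $S$. If this is the target, the interaction ends. Otherwise the teacher makes a valid request of its choice: `split` for an impure cluster, or `merge` for two clusters whose union is pure.

A *noisy* teacher may also ask to merge two clusters whenever some point of the first and some point of the second lie in the same target cluster. This is the arbitrary noise model of Awasthi and Zadeh [5]. Teachers are noiseless unless we say otherwise. A randomized algorithm must meet its request bound with probability at least $2/3$ for every sample, target and teacher.

An *algebra* is a finite set $A$, with $|A|\ge2$, together with finitely many operations. We count all constants among the operations. The algebra is fixed, and implicit constants may depend on it. A *polynomial map* is a function $F:A^n\to A^t$ computed by a circuit whose gates are operations of $A$. If $t=1$ we call it a *polynomial*. The *size* of a circuit is its number of gates plus its number of outputs.

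In the problem of *clustering $A$*, the sample lies in $A^n$ and the target clusters are the nonempty sets $S\cap F^{-1}(v)$, for an unknown polynomial map $F$. The learner is given upper bounds $s$ on the size and $k$ on the number of clusters.

**Definition 1.** *Consider an algorithm that runs in time $\mathrm{poly}(m,n,s,k)$. It is **efficient** if it uses $\mathrm{poly}(n,s,k,\log m)$ requests. It is **nontrivial** if, for some constant $\varepsilon>0$, it uses at most $(1-\varepsilon)m+\mathrm{poly}(n,s,k)$ requests.*

Efficiency is the notion of [20], with $n$ and $s$ in place of the logarithm of the size of the concept class. Every efficient algorithm is nontrivial.

We now define the parameter that governs the problem. A *program* of arity $r$ is a function $h:\{0,1\}^r\to A$ obtained from a polynomial by replacing each variable with an $A$-valued function of one of the $r$ bits. Several variables may use the same bit.

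**Definition 2.** *A program $h$ of arity $r$ is a **switch** if, for $u\in\{0,1\}^{r-1}$,*
$$h(u,0)\ne h(u,1)\iff u=(1,\dots,1).$$
*It is an **AND** if it takes one value at $(1,\dots,1)$ and a single different value everywhere else. The **degree** of $A$ is the supremum of the arities of its switches.*

Every AND is a switch, and fixing the first bit of a switch to 1 gives a switch of smaller arity. Having degree at most $c$ restates the term condition that defines *$c$-supernilpotence* [3,10]; see [1, Definition 2.1]. Thus the supernilpotent algebras are those of finite degree. The degree of a group is its nilpotency class, and it is infinite if the group is not nilpotent [1,3].

A *Mal'tsev polynomial* is a polynomial $\mu$ with $\mu(x,y,y)=\mu(y,y,x)=x$, such as $xy^{-1}z$ in a group. An algebra is *Taylor* if it has a polynomial $p$ with $p(x,\dots,x)=x$ that satisfies, for each position $i$, an identity $p(z_1,\dots,z_l)=p(z'_1,\dots,z'_l)$ in which all arguments are variables from $\{x,y\}$ and $z_i\neq z'_i$. Mal'tsev polynomials and semilattice operations both qualify.

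**Lemma 1.** *If $A$ has a Mal'tsev polynomial and a switch of arity $r$, then it has an AND of arity $r$.*

*Proof.* Let $h$ be the switch and let $a=h(1,\dots,1,0)$. The program $(u,y)\mapsto\mu(h(u,y),h(u,0),a)$ equals $a$ except at $(1,\dots,1)$, where it equals $h(1,\dots,1)\ne a$. □

## 3 Previous Work

Balcan and Blum [6] gave efficient algorithms for clusters defined by intervals, by disjunctions, and by a constant number of conjunctions. Their generic version space algorithm was improved by Awasthi and Zadeh [5], whose bound gives $O(ks\log(n+s))$ requests for every algebra. With a noiseless teacher, any obstacle to efficiency is therefore computational. Later work has treated local edits [4] and randomly incorrect feedback [15].

The closest work is that of Lelkes and Reyzin [20]. For a fixed field, their linear functionals have degree 1. Our algorithm follows their principle of showing the maximal sets known to be pure. They also clustered hyperplanes in constant dimension, and they proved lower bounds for threshold circuits, formulas and automata by observing that a short interaction cannot describe a random labeling. That observation is the starting point of Sect. 6.

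Classifications by gate set are known in supervised learning. Dalmau [14] treated Boolean bases (see also [13]), and Gavaldà, Tesson and Thérien [16] studied expressions and programs over monoids. The ability of programs to compute AND was studied for groups by Barrington, Straubing and Thérien [7], and programs over general algebras are studied in [19]. We know of no earlier classification of this kind for interactive clustering.

We use several algebraic tools. The compact representations of Bulatov and Dalmau [12] were applied to learning in [11]. Lemma 2 is the idea behind the polynomial identity test of Aichinger and Mudrinski [3], and the circuit bound in Lemma 4 follows Mayr [21]. Aichinger [1,2] showed that a finite supernilpotent Mal'tsev algebra can be given abelian group coordinates in which its polynomials have bounded degree. One could use this to reduce our easy case to linear algebra, but the degree may increase. We work in the algebra itself to obtain the optimal exponent.

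## 4 Clustering Algebras of Finite Degree

In this section $A$ has a Mal'tsev polynomial $\mu$ and finite degree $c$. The algorithm keeps the set of all polynomials that respect the merges made so far. This set is closed under $\mu$, which will take over the role of Gaussian elimination.

A *fork* of a set $U\subseteq A^N$ is a triple $(i,a,b)$ such that two vectors of $U$, possibly equal, agree before coordinate $i$ and have the values $a$ and $b$ at $i$. Let $V\subseteq A^N$ be closed under the coordinatewise application of $\mu$. A subset $U\subseteq V$ *represents* $V$ if it has the same forks.

In that case every $w\in V$ can be *built* from $U$ as follows [12]. Choose $w_1\in U$ with the same first coordinate as $w$. For $i=2,\dots,N$, choose $u,u'\in U$ witnessing the fork $(i,w_{i-1}(i),w(i))$, and put
$$w_i=\mu(w_{i-1},u,u').\tag{1}$$
By induction, $w_i$ lies in $V$ and agrees with $w$ on the first $i$ coordinates. The required fork exists because $w_{i-1}$ and $w$ witness it in $V$. It follows that a proper subset of $V$ that is closed under $\mu$ has strictly fewer forks.

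**Fact 1 (Bulatov and Dalmau [12]).** *Given a set $U$ representing $V$ and two coordinates $i,j$, one can compute in time $\mathrm{poly}(|U|,N)$ the projection of $V$ onto these coordinates, and a set of at most $2N|A|^2$ vectors representing $\{v\in V:v(i)=v(j)\}$.*

Fix an element $0\in A$. The *support* of a point is its set of nonzero coordinates. Let $X\subseteq A^n$ consist of the points with support of size at most $c$, so that $|X|=O(n^c)$. For $I\subseteq[n]$, let $x^I$ be the point obtained from $x$ by setting the coordinates outside $I$ to 0.

**Lemma 2.** *Two polynomials that agree on $X$ agree on $A^n$.*

*Proof.* Otherwise choose $x$ with $p(x)\ne q(x)$ whose support $I$ is as small as possible. Then $|I|>c$. Identify subsets $J\subseteq I$ with bit vectors, and consider the program
$$h(J)=\mu\bigl(p(x^J),q(x^J),q(x)\bigr).$$
It equals $q(x)$ for $J\ne I$ and $p(x)$ for $J=I$. It is therefore an AND of arity greater than $c$, a contradiction. □

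Order $\Omega=X\cup S$ by listing first the points of $X$, by increasing support size, and then the remaining points. Let $V_0\subseteq A^\Omega$ be the set of restrictions of polynomials to $\Omega$.

**Algorithm 1.** Cluster-Polynomial-Map

```
let U consist of the polynomials in at most c variables, restricted to Ω.
repeat
  let V be the set represented by U.
  for x, y in S, put x ≡ y if v(x) = v(y) for every v in V.
  show the classes of ≡.
  on a merge request, pick x and y from the two clusters, and
    replace U by a representation of {v in V : v(x) = v(y)}.
until the teacher accepts
```

**Theorem 1.** *If $A$ has a Mal'tsev polynomial and finite degree $c$, then Algorithm 1 clusters $A$ with $O(n^c)$ requests in time $\mathrm{poly}(m,n)$, regardless of $s$ and $k$. It shows only pure clusters, and it is correct against a noisy teacher.*

*Proof.* We first check that the initial $U$ represents $V_0$. Let polynomials $p,q$ witness a fork at $x\in\Omega$. If $x\notin X$, they agree on $X$, so $p=q$ by Lemma 2 and a constant witnesses the same fork.

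If $x\in X$ has support $I$, replace them by $z\mapsto p(z^I)$ and $z\mapsto q(z^I)$. These are polynomials in at most $c$ variables, and their values at $x$ are unchanged. If $z$ precedes $x$, so does $z^I$, since it either equals $z$ or has smaller support. The new polynomials therefore witness the same fork.

Next we show that $V$ always contains every output polynomial of the target map $F$. This is true initially. While it holds, $x\equiv y$ implies $F(x)=F(y)$, so all clusters shown are pure and no split is possible. Even a noisy merge of two pure clusters implies that their union is pure. Hence $F(x)=F(y)$ for the chosen points, and the invariant is preserved.

The chosen points satisfy $x\not\equiv y$, so each request makes $V$ strictly smaller. By Lemma 2, the projection of $V$ onto $X$ also becomes strictly smaller. This projection is closed under $\mu$, so it loses a fork. It has at most $|A|^2|X|=O(n^c)$ forks to lose.

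Finally, there are only constantly many $c$-ary polynomials, so the initial $U$ can be listed in polynomial time. Each round takes polynomial time by Fact 1. □

The algorithm also handles some semigroups that have no Mal'tsev polynomial. Call a finite semigroup $A$ *locally a nilpotent group* if $eAe$ is a nilpotent group for every idempotent $e$. Equivalently, every subsemigroup that is a monoid is a nilpotent group.

**Corollary 1.** *A finite semigroup that is locally a nilpotent group can be clustered efficiently, with only pure clusters, against a noisy teacher.*

*Proof.* Let $a=|A|$ and let $K$ be the minimal ideal. By the Rees–Suschkewitsch theorem [18], we can write $K=I\times G\times\Lambda$, with
$$(i,\gamma,\lambda)(i',\gamma',\lambda')=(i,\gamma P_{\lambda i'}\gamma',\lambda').$$
Here $P_{\lambda i'}\in G$, and the group $G$ is isomorphic to a subgroup of $A$, so it is nilpotent.

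Every idempotent $e$ lies in $K$, because $eKe\subseteq K$ is a nonempty ideal of the group $eAe$. Every product of at least $a+1$ elements also lies in $K$. Indeed, two of its prefixes are equal, say $w=wz$, and then $w=we$ for the idempotent power $e$ of $z$.

A polynomial is a word in variables and constants. A word of length at most $a$ depends on at most $a$ variables. A longer word can be cut into pieces of length between $a+1$ and $2a+1$, each taking values in $K$. Its value is then $(i,\gamma,\lambda)$, where $i$ and $\lambda$ each depend on at most $2a+1$ variables, and $\gamma$ is a product of $G$-valued functions of at most $4a+2$ variables each.

Let $H=G\times\mathbb Z_2$. Let $\psi(x)$ list the values at $x$ of all functions $A^n\to H$ that depend on at most $4a+2$ variables. This map is injective and has polynomially many coordinates. The function $\gamma$ is a polynomial over $H$ in $\psi(x)$. Any function of at most $4a+2$ variables has the same fibers as some tuple of coordinates of $\psi$. Hence the target is the clustering of $\psi(S)$ by a polynomial map over the nilpotent group $H$, and Theorem 1 applies. □

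## 5 Information-Theoretic Lower Bounds

We now construct the teacher behind our noiseless lower bounds. Let the sample consist of $N$ *blocks* of $g$ points, so that $m=Ng$, and let $x_{ij}$ be point $j$ of block $i$. The teacher holds a table of $4m$ bits $\beta_{ijl}$, where $l\in[4]$. The four bits $\beta_{ij1},\dots,\beta_{ij4}$ form the *color* of $x_{ij}$. A clustering is *compatible* with $\beta$ if the following hold.

- (C1) Two points of the same block are in the same cluster if and only if they have the same color.
- (C2) If some cluster meets blocks $i$ and $i'$, then $\beta_{ijl}=\beta_{i'jl}$ for all $j,l$.

The table need not determine the target, since it never certifies that points of different blocks belong together.

Given a hypothesis clustering, a cluster $B$ *links* two distinct entries of the table in either of two cases. It links $\beta_{ijl}$ and $\beta_{ij'l}$ if it contains $x_{ij}$ and $x_{ij'}$. It links $\beta_{ijl}$ and $\beta_{i'jl}$, for all $j,l$, if it meets blocks $i$ and $i'$.

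The teacher reads its table as slowly as it can, remembers what it has read in earlier rounds, and breaks ties in a fixed order.

**Algorithm 2.** Frugal-Teacher (one round)

```
repeat
  1. if two linked entries have been read and differ:
       request a split of a cluster that links them, and end the round.
  2. else if some linked pair contains an unread entry:
       read both entries of that pair.
  3. else if the color of some point has an unread entry:
       read the whole color of that point.
       if another point of its block is fully read and has this color:
         request a merge of their clusters, and end the round.
  4. else resign.
```

**Lemma 3.** *(a) If the target is compatible with $\beta$, every request of Algorithm 2 is valid for a noiseless teacher.*

*(b) Let $\beta$ be uniformly random and independent of the learner's input and coins. For every $t>0$, the probability that Algorithm 2 resigns after at most $m-16N-t$ requests is at most $e^{-t^2/(2m)}$.*

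*Proof.* (a) A cluster that links two different values is impure, by (C1) or (C2).

Now suppose Step 3 selects $x_{ij}$. At that moment all linked pairs have been read and agree, while $x_{ij}$ has an unread entry. So every hypothesis cluster that meets block $i$ lies inside that block, since otherwise the unread entry would be linked. For the same reason $x_{ij}$ is a singleton. Each cluster inside the block has a single color, because its linked entries agree. The merge therefore joins two distinct clusters whose union is pure by (C1).

(b) Let $D$ count the executions of Step 2, and let $D_1$ count those in which the two entries differ. Let $E$ count the executions of Step 3, and let $E_1$ count those that produce a merge. Each execution counted by $D_1$ or $E_1$ ends its round with a request. The number of requests is therefore at least $D_1+E_1$.

An execution of Step 3 without a merge produces the first fully read point of its color in its block. Hence $E-E_1\le16N$. When the teacher resigns, all $4m$ entries have been read, so
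$$4m\le 2D+4E\le2D+4E_1+64N.$$
Consequently
$$D_1+E_1\ge m-16N-(D/2-D_1),$$
and resignation after at most $m-16N-t$ requests requires $D/2-D_1\ge t$.

Each execution of Step 2 involves an entry that is uniform and independent of the history. The two entries therefore differ with conditional probability exactly $1/2$. Thus $D/2-D_1$ is the final value of a martingale with at most $4m$ increments, each of absolute value $1/2$. Azuma's inequality gives the bound. □

No request is valid when the learner shows the target. So if the target is compatible with $\beta$, the teacher resigns in that round at the latest.

To use this teacher over an algebra, we encode bits as vectors indexed by $A\times A$. Coordinate $(a,b)$ holds $a$ in the encoding of 0 and $b$ in the encoding of 1. A string $x\in\{0,1\}^\nu$ thus becomes a point $\hat x$ with $|A|^2\nu$ coordinates. Every $A$-valued function of one bit of $x$ is a coordinate of $\hat x$. A program applied to bits of $x$, or to their negations, is therefore a polynomial in $\hat x$ with the same number of gates.

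**Theorem 2.** *If $A$ has a Mal'tsev polynomial and finite degree $c$, then every algorithm for clustering $A$ needs $\Omega(n^c)$ requests, even for $k=16$ and $s=O(n^c)$.*

*Proof.* Let $\nu=\lfloor n/|A|^2\rfloor$. The sample consists of the encodings of the $m=\binom\nu c$ strings of weight $c$, padded to $n$ coordinates.

By Lemma 1 there is an AND of arity $c$, with exceptional value $b$ and other value $a$. Applied to the positions of the ones in $x$, it gives a polynomial $p_x$ that equals $b$ at $\hat x$ and $a$ on the rest of the sample. If $p(\hat x)=a$, then $\mu(p,a,p_x)$ equals $b$ at $\hat x$ and agrees with $p$ on the rest of the sample. Hence every function $S\to\{a,b\}$ is the restriction of a polynomial of size $O(m)$.

Four such outputs realize any assignment of 16 colors. Apply Lemma 3 with one block, uniformly random colors and $t=2\sqrt m$. The learner finishes within $m-16-2\sqrt m$ requests with probability at most $e^{-2}$, so the same is true for some fixed target. □

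Against a noisy teacher, a simpler strategy suffices.

**Theorem 3.** *If $A$ has ANDs of every arity, then no algorithm, whatever its running time, clusters $A$ with $\mathrm{poly}(n,s,k,\log m)$ requests against a noisy teacher. This holds even for $k=2$.*

*Proof.* Fix $r$, and let the sample $x_1,\dots,x_m$ encode the $m=\binom\nu r$ strings of weight $r$. An AND of arity $r$ separates any one point $x_*$ from all the others, and its size does not depend on $\nu$.

If the hypothesis has a single cluster, the teacher asks to split it. Otherwise it takes the first $x_j$ outside the cluster of $x_1$ and asks to merge their clusters. This strategy does not depend on $x_*$, and its request is valid unless $x_*\in\{x_1,x_j\}$.

For fixed coins of the learner, the first $Q+1$ rounds involve at most $Q+2$ points in this way. For a uniformly random $x_*$, the learner therefore finishes within $Q$ requests with probability at most $(Q+2)/m$. Hence $Q=\Omega(n^r)$, and $r$ was arbitrary. □

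## 6 Cryptographic Lower Bounds

An *$r$-junta* is a Boolean function on $\{0,1\}^n$ that depends on at most $r$ variables. PAC learning is distribution-free, from random examples, and with arbitrary efficiently evaluable hypotheses. We suppress polynomial factors in the inverse accuracy and confidence parameters.

**Assumption 1.** *No algorithm PAC learns $r$-juntas in time $\mathrm{poly}(n,2^r)$.*

**Assumption 2.** *For no computable function $f$ does an algorithm PAC learn $r$-juntas in time $f(r)\,\mathrm{poly}(n)$.*

The second assumption is stronger. It reflects the $n^{\Omega(r)}$ running time of the known algorithms, even under the uniform distribution (see [22]). We use it only in Theorem 5(b).

Vardi [27] derives hardness of juntas from subexponential LWE [23]. We include a short proof of the form we need, without any claim of novelty. An LWE sample is $(a,\langle a,w\rangle+e)\in\mathbb Z_q^\ell\times\mathbb Z_q$, where $a$ is uniform, $w$ is the secret and $e$ is noise. We take $q$ to be a prime near $\ell^2$ and $e$ to be a discrete Gaussian of width $\ell$. Then $|e|<q/8$ except with probability $2^{-\Omega(\ell)}$.

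**Proposition 1.** *Assumption 1 holds if no algorithm using $2^{O(\sqrt\ell\log\ell)}$ time and samples distinguishes LWE samples from uniform ones with advantage $1/3$.*

*Proof.* Given a sample $(a,v)$, choose a random label $b\in\{0,1\}$ and put $v'=v+b\lfloor q/2\rfloor$. Cut $a$ into at most $\lceil\sqrt\ell\rceil$ segments of length at most $\lceil\sqrt\ell\rceil$. Form an example that lists, in binary, $v'$ and the inner product modulo $q$ of each segment with every vector of its length. It has $2^{O(\sqrt\ell\log\ell)}$ bits.

For an LWE sample with $|e|<q/8$, the label is determined by $v'$ and the inner products with the segments of $w$. It is thus a fixed junta on $O(\sqrt\ell\log\ell)$ bits. A learner violating Assumption 1 predicts a fresh label with probability at least $0.9$ within the stated time. For uniform samples, the label is independent of the example. □

We first prove hardness for a simple Boolean class. A *two-stage clustering of order $R$* of a subset of $\{0,1\}^\nu$ is specified by a set $J$ of $R$ coordinates and, for each $\tau\in\{0,1\}^J$, four coordinates $y_1(\tau),\dots,y_4(\tau)$ outside $J$, not necessarily distinct. Two points are in the same cluster when they have the same restriction $\tau$ to $J$ and also agree on $y_1(\tau),\dots,y_4(\tau)$. There are at most $2^{R+4}$ clusters.

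The idea is to use the labels of junta examples as the table $\beta$. Algorithm 2 can then teach without knowing the junta. A good learner makes it resign early, which is unlikely if the labels are random.

**Theorem 4.** *Fix $0<\varepsilon<1$, and let $f(R)$ be $2^R$ or $2^{2^R}$. Suppose that an algorithm finds two-stage clusterings of order $R$ in time $\mathrm{poly}(m,\nu,f(R))$ with at most $(1-\varepsilon)m+\mathrm{poly}(\nu,f(R))$ requests. Then $r$-juntas can be PAC learned in time $\mathrm{poly}(n,f(Cr))$, where $C=4\lceil64/\varepsilon\rceil$.*

*Proof.* Put
$$g=\lceil64/\varepsilon\rceil,\qquad R=4gr,\qquad \nu=(4g+1)n+2^g.$$
Let $P$ be the additive term in the request bound. Choose the least $N$ for which $m=Ng$ satisfies
$$m\ge 2P/\varepsilon\quad\text{and}\quad m\ge32(R+6)/\varepsilon^2 .$$
Then $m=\mathrm{poly}(n,f(R))$, and the request bound is at most $Q=(1-\varepsilon/2)m$. If $N>2^n$, we can learn by memorizing examples in time $\mathrm{poly}(N)$. So assume $N\le2^n$.

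*The sample.* Take $4m$ labeled examples $(z_{ijl},\beta_{ijl})$, indexed by $[N]\times[g]\times[4]$. Let $x_{ij}\in\{0,1\}^\nu$ be the concatenation of three strings:

- all $4g$ examples $z_{i11},\dots,z_{ig4}$ of block $i$;
- the number $i-1$, written with $n$ bits;
- one bit for each set $Y\subseteq[g]$, equal to 1 exactly when $j\in Y$.

These points are distinct, and their construction does not use the labels.

Suppose the labels come from an $r$-junta. Fix $r$ variables that determine it, and let $J$ consist of their copies in the $4g$ example positions. A restriction $\tau\in\{0,1\}^J$ determines a label $b_{jl}(\tau)$ for each position $(j,l)$. Let $y_l(\tau)$ be the coordinate indexed by the set $\{j:b_{jl}(\tau)=1\}$.

All points of block $i$ have the same restriction $\tau$, and coordinate $y_l(\tau)$ of $x_{ij}$ equals $\beta_{ijl}$. This gives (C1). Blocks with the same restriction have the same labels, which gives (C2). So there is a two-stage clustering of order $R$ compatible with $\beta$.

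*The test.* Run the clustering algorithm on this sample against Algorithm 2. Accept if the teacher resigns after at most $Q$ requests. Reject otherwise, including when the algorithm exceeds its time bound.

If the labels come from a junta, then by Lemma 3(a) the interaction up to resignation is an interaction with a valid teacher. With probability at least $2/3$ the algorithm would show the target within $Q$ requests. The test therefore accepts with probability at least $2/3$.

If the labels are independent fair bits, apply Lemma 3(b) with $t=\varepsilon m/4$. Since $16N\le\varepsilon m/4$, the test accepts with probability at most
$$e^{-\varepsilon^2m/32}\le e^{-(R+6)}<1/3 .$$

*The learner.* The rest is the standard passage from distinguishing to learning [25,28]. Fix a junta and a distribution, and let $M=4m$. Let $\pi_j$ be the acceptance probability on independent examples whose first $j$ labels are correct and whose other labels are fair bits. Then $\pi_M-\pi_0\ge1/3$.

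To predict the label of $z$, choose $j\in[M]$ and a bit $b$ uniformly. Put $(z,b)$ in position $j$, correctly labeled examples before it, and randomly labeled examples after it. Output $b$ if the test accepts, and $1-b$ otherwise. For a given $j$, this is correct with probability $1/2+\pi_j-\pi_{j-1}$. Overall it is correct with probability at least $1/2+\gamma$, where $\gamma=1/(3M)$.

Fixing all choices other than $z$ gives a hypothesis. With probability at least $\gamma$, its accuracy is at least $1/2+\gamma/2$. By drawing polynomially many such hypotheses and testing them on fresh examples, we find one of accuracy at least $1/2+\gamma/4$ with high probability. This works for every distribution, so boosting [24] completes the proof. □

*Remark 1.* The theorem also holds if the algorithm must be told the exact number of clusters. The test can try all $2^{R+4}$ possibilities, because $2^{R+4}e^{-(R+6)}<1/3$.

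Switches are what is needed to express two-stage clusterings over an algebra.

**Theorem 5.** *(a) If $A$ has, for every $r$, a switch of arity $r$ with $2^{O(r)}$ gates, then under Assumption 1 there is no nontrivial algorithm for clustering $A$.*

*(b) If $A$ is any finite algebra of infinite degree, the same conclusion holds under Assumption 2.*

*Proof.* Take a two-stage clustering of order $R$, and replace each sample point $x$ by $\hat x$. Let $h$ be a switch of arity $R+1$ with $\sigma$ gates. For $\tau\in\{0,1\}^J$, let $u^\tau(x)\in\{0,1\}^R$ record which coordinates of $x$ in $J$ agree with $\tau$.

Define a polynomial map with two groups of outputs. The first consists of the encodings of the bits $x_j$ for $j\in J$. The second consists of
$$h\bigl(u^\tau(x),\,x_{y_l(\tau)}\bigr),\qquad \tau\in\{0,1\}^J,\ l\in[4].$$

The first group separates points with different restrictions to $J$. Suppose two points have the same restriction $\tau_0$. For $\tau\ne\tau_0$, they have the same vector $u^\tau$, which is not all ones, so those outputs agree. For $\tau=\tau_0$, the outputs agree exactly when the points agree on $y_1(\tau_0),\dots,y_4(\tau_0)$. The fibers are therefore the given clusters.

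We have $n=|A|^2\nu$, $k\le2^{R+4}$ and $s=O(2^R(\sigma+1))$. In case (a), $s=2^{O(R)}$, and we apply Theorem 4 with $f(R)=2^R$. In case (b), no two gates of a smallest circuit for $h$ compute the same function of the $R+1$ bits. Hence $\sigma\le|A|^{2^{R+1}}$, and we apply Theorem 4 with $f(R)=2^{2^R}$. □

The same instances bear on the geometric questions of [20].

**Corollary 2.** *Suppose the target consists of at most $k$ clusters in dimension $d$, each cut out of the sample by a conjunction. Under Assumption 1, for every $\varepsilon>0$, no algorithm finds it in time $\mathrm{poly}(m,d,k)$ with $(1-\varepsilon)m+\mathrm{poly}(d,k)$ requests. The same holds for hyperplanes and for half-spaces.*

*Proof.* A nonempty cluster of a two-stage clustering is cut out by a conjunction of $w\geq1$ literals on distinct variables. Their sum is an affine function that equals $w$ on the cluster and is smaller on the rest of the sample. Apply Theorem 4 with $f(R)=2^R$. □

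Thus, under Assumption 1, the bounds for hyperplanes in [20] cannot be made polynomial in $d$ and $k$. The corollary needs the number of clusters to grow.

## 7 The Dichotomy

It remains to show that the preceding results cover every Taylor algebra and every semigroup. We use one result from tame congruence theory.

**Fact 2 (Hobby and McKenzie [17]).** *A finite Taylor algebra has a Mal'tsev polynomial, or it has a binary polynomial that restricts to a semilattice operation on some two-element subset.*

A solvable finite Taylor algebra satisfies the first alternative ([17, Theorem 9.6]; see also [8]). A nonsolvable one has a prime quotient of type 3, 4 or 5, whose minimal sets supply the second [17, Lemmas 4.15 and 4.17].

**Lemma 4.** *Let $A$ be a finite Taylor algebra of infinite degree, or a finite semigroup that is not locally a nilpotent group. Then for every $r$ it has an AND of arity $r$ with $O(4^r)$ gates.*

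*Proof.* A semilattice operation on a two-element subset gives an AND with $O(r)$ gates. So in the Taylor case, by Fact 2, we may assume that $A$ has a Mal'tsev polynomial. By Lemma 1 it has an AND of arity $r$. We show that in fact every program of arity $r$ can be computed with $O(N^2)$ gates, where $N=2^r$.

Let $V\subseteq A^N$ be the set of these programs. We grow a set $U\subseteq V$, initially empty, together with one circuit that computes all its members. Call $w\in V$ *reached* if procedure (1), with a fixed rule for choosing witnesses, builds it from $U$. A reached vector costs $O(N)$ additional gates.

Suppose some vector is not reached. Since $V$ is generated by the functions of one bit, there is an unreached $w$ that is either such a function or the result of one operation on reached vectors. This $w$ also costs $O(N)$ additional gates. If the procedure fails on $w$ at the first coordinate, then $w$ alone witnesses a new fork. If it fails at coordinate $i>1$, then $w_{i-1}$ and $w$ witness a new fork. In either case we add a fork to $U$ at a cost of $O(N)$ gates. There are at most $N|A|^2$ forks, so after $O(N^2)$ gates every vector is reached.

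Now let $A$ be a semigroup in which $eAe$ is not a nilpotent group. If this monoid has an idempotent $e'\ne e$, then $\{e,e'\}$ is a semilattice. Otherwise it is a group, and it is not nilpotent. For each $r$ it then has a nontrivial iterated commutator $[[\dots[\gamma_1,\gamma_2],\dots],\gamma_r]$, which becomes $e$ whenever any $\gamma_i$ is replaced by $e$. Inverses are bounded powers, so this is an AND with $O(r)$ gates. □

**Theorem 6.** *Let $A$ be a finite Taylor algebra or a finite semigroup. Let $(\ast)$ be the condition that $A$ has finite degree in the first case, and that it is locally a nilpotent group in the second.*

1. *If $(\ast)$ holds, then $A$ has a deterministic efficient clustering algorithm that shows only pure clusters and tolerates a noisy teacher. For a Taylor algebra of degree $c$, it uses $O(n^c)$ requests, and $\Omega(n^c)$ are necessary even without noise.*
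2. *If $(\ast)$ fails and Assumption 1 holds, then $A$ has no nontrivial clustering algorithm, and in particular no efficient one.*
3. *If $(\ast)$ fails, then unconditionally no algorithm clusters $A$ with $\mathrm{poly}(n,s,k,\log m)$ requests against a noisy teacher, even for $k=2$.*

*Proof.* A two-element semilattice gives ANDs of every arity. By Fact 2, a Taylor algebra of finite degree therefore has a Mal'tsev polynomial. Part 1 now follows from Theorems 1 and 2 and Corollary 1. Parts 2 and 3 follow from Lemma 4, combined with Theorem 5(a) and Theorem 3 respectively. □

*Remark 2.* For arbitrary algebras, finite degree is probably not sufficient. Let $A=\mathbb Z_6\times\{0,1\}$, with the operations
$$(z,b)+(z',b')=(z+z',0),\qquad \rho(z,b)=\bigl(0,[z\in\{3,4,5\}]\bigr).$$
Every program depends on one bit or is a function of one affine form modulo 6. Any six elements of $\mathbb Z_6$ have a nonempty subsequence with sum zero, so the degree is at most 6. On the other hand, the polynomials include the rounded inner product modulo 6, a candidate weak pseudorandom function of Boneh et al. [9]. If that candidate is secure, the counting argument of [20], applied to a sufficiently large polynomial number of random points, rules out efficient clustering.

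## 8 Conclusion

For finite Taylor algebras and finite semigroups, and assuming that juntas on logarithmically many variables are hard to learn, interactive clustering has no intermediate cases. Either a generalization of the algorithm for linear functionals works, with pure clusters and arbitrary merge noise, or no polynomial-time algorithm improves on the trivial one to first order. For Taylor algebras the dividing line is supernilpotence, and its degree is the exact exponent of the request complexity.

We leave the following questions open.

1. Which algebras of finite degree can be clustered efficiently when they are neither Taylor algebras nor semigroups? Remark 2 suggests that the answer depends on how different primes interact.
2. Does every finite algebra of infinite degree have switches with $2^{O(r)}$ gates? If so, Assumption 2 is unnecessary.
3. What is the exact exponent of the request complexity for semigroups on the easy side?

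## References

1. Aichinger, E.: Bounding the free spectrum of nilpotent algebras of prime power order. Israel J. Math. **230** (2019). arXiv:1805.01796
2. Aichinger, E.: Solving systems of equations in supernilpotent algebras. In: MFCS (2019). arXiv:1901.07862
3. Aichinger, E., Mudrinski, N.: Some applications of higher commutators in Mal'cev algebras. Algebra Universalis **63**(4), 367–403 (2010)
4. Awasthi, P., Balcan, M.-F., Voevodski, K.: Local algorithms for interactive clustering. J. Mach. Learn. Res. **18** (2017)
5. Awasthi, P., Zadeh, R.B.: Supervised clustering. In: NIPS, pp. 91–99 (2010)
6. Balcan, M.-F., Blum, A.: Clustering with interactive feedback. In: ALT, pp. 316–328 (2008)
7. Barrington, D.A.M., Straubing, H., Thérien, D.: Non-uniform automata over groups. Inf. Comput. **89** (1990)
8. Barto, L., Kozik, M., Stanovský, D.: Mal'tsev conditions, lack of absorption, and solvability. Algebra Universalis **74** (2015)
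9. Boneh, D., Ishai, Y., Passelègue, A., Sahai, A., Wu, D.J.: Exploring crypto dark matter: new simple PRF candidates and their applications. In: TCC (2018)
10. Bulatov, A.: On the number of finite Mal'tsev algebras. Contributions to General Algebra **13** (2001)
11. Bulatov, A., Chen, H., Dalmau, V.: Learning intersection-closed classes with signatures. Theor. Comput. Sci. **382** (2007)
12. Bulatov, A., Dalmau, V.: A simple algorithm for Mal'tsev constraints. SIAM J. Comput. **36**(1), 16–27 (2006)
13. ten Cate, B.: Fitting and learning basis-restricted propositional formulas. arXiv:2609.08961 (2026)
14. Dalmau, V.: Boolean formulas are hard to learn for most gate bases. In: ALT (1999)
15. Emamjomeh-Zadeh, E., Kempe, D.: A general framework for robust interactive learning. In: NIPS (2017)
16. Gavaldà, R., Tesson, P., Thérien, D.: Learning expressions and programs over monoids. Inf. Comput. **204** (2006)
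17. Hobby, D., McKenzie, R.: The Structure of Finite Algebras. Contemporary Mathematics 76. AMS (1988)
18. Howie, J.M.: Fundamentals of Semigroup Theory. Oxford University Press (1995)
19. Idziak, P.M., Kawałek, P., Krzaczkowski, J.: Nonuniform deterministic finite automata over finite algebraic structures. arXiv:2501.12260 (2025)
20. Lelkes, Á.D., Reyzin, L.: Interactive clustering of linear classes and cryptographic lower bounds. In: ALT, pp. 165–176 (2015)
21. Mayr, P.: The subpower membership problem for Mal'cev algebras. Int. J. Algebra Comput. **22** (2012)
22. Mossel, E., O'Donnell, R., Servedio, R.A.: Learning functions of $k$ relevant variables. J. Comput. Syst. Sci. **69** (2004)
23. Regev, O.: On lattices, learning with errors, random linear codes, and cryptography. J. ACM **56**(6) (2009)
24. Schapire, R.E.: The strength of weak learnability. Machine Learning **5**, 197–227 (1990)
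25. Vadhan, S.: On learning vs. refutation. In: COLT (2017)
26. Valiant, L.G.: A theory of the learnable. Commun. ACM **27**(11), 1134–1142 (1984)
27. Vardi, G.: Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514 (2026)
28. Yao, A.C.: Theory and applications of trapdoor functions. In: FOCS, pp. 80–91 (1982)
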